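\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf Inverse Linear-Quadratic Differential Games with All Weights Free: Which Stabilizing Profiles Are Nash?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the inverse problem of infinite-horizon linear-quadratic differential games: decide whether a given stabilizing profile of linear state feedbacks is Nash for some positive semidefinite state and cross weights and some positive definite own-control weights. Huang, Zhang, and Zhu proposed a frequency-domain test for own-control weights equal to the identity. In the general case, an unknown weight remains inside their test. We eliminate this weight. The profile is Nash for some weights if and only if each player satisfies a rank condition and a circle criterion on $\mu+1$ coupled copies of its input channel. Here $\mu$ is the largest geometric multiplicity of an eigenvalue of the product of the player's gain and input matrices. Neither controllability nor detectability is assumed. Thus two copies suffice when these eigenvalues are simple, whatever the numbers of states and inputs. For every $\mu$, we construct a game in which $\mu$ copies do not suffice. We also characterize the profiles that can be made Nash against destabilizing deviations. For rational data and a bounded number of inputs per player, both questions can be decided exactly in polynomial time.
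\end{abstract}

\section{Introduction}

In a non-cooperative differential game, several players steer a common state, each to minimize its own cost. When the dynamics are linear and the costs are quadratic, the stationary feedback Nash equilibria are described by coupled algebraic Riccati equations \cite{basar,engwerda}.

The inverse problem starts from the strategies and asks for costs under which they form an equilibrium. It arises in pricing \cite{ratliff} and in identifying objectives from behavior \cite{inga,martirosyan}. The Nash-inducing cost parameters are the solutions of a convex feasibility problem \cite{boyd,ratliff,inga}. This description has recently been extended to descriptor systems \cite{kumar} and to multiplicative noise \cite{gunther}. It leaves the existence of such parameters to a search over the parameters themselves.

Kalman \cite{kalman} showed that, for one player with one input, existence can be read from the return difference. Multi-input versions with a prescribed control weight are given in \cite{molinari,fujii,sugimoto}, and the bounded-real lemma of Hughes \cite{hughes} accounts for uncontrollable modes. Jameson and Kreindler \cite{jameson} gave algebraic conditions with a free control weight, but their conditions do not ensure a semidefinite state weight. Huang, Zhang, and Zhu \cite{hzz} posed Kalman's question for games and asked for an answer in terms of the dynamics and the profile alone. Their main theorem \cite[Theorem~2]{hzz} consists of a circle criterion and a rank condition, with every own-control weight fixed to the identity. With free weights, one must still find a weight that passes this test, a difficulty they leave unresolved \cite[Section~III-B]{hzz}.

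In this paper, we settle the general case for every stabilizing profile. Theorem~\ref{Theo:Main} gives a necessary and sufficient condition that contains no cost parameter and assumes no controllability. Its circle criterion requires a matrix semigroup, built from a player's sensitivity function on $\mu+1$ copies of its input channel, to be bounded. The number $\mu$ is an eigenvalue multiplicity and is generically one. Theorem~\ref{Theo:Sharp} shows that $\mu+1$ is optimal for every $\mu$. The criterion is not itself a finite computation. We turn it into a closed form for two inputs with distinct eigenvalues, and into an exact polynomial-time test for rational data with boundedly many inputs per player.

The idea of detecting a constant weight by passing to copies is not new. It underlies Paulsen's similarity theorem \cite{paulsen} and the lifting of \cite{bft}, where the number of copies is unbounded. Our separation argument is also related to those for time-varying structured uncertainty \cite{megretski,shamma}. What we add is the sharp finite number of copies, valid without any strictness assumption, and a rank condition that does not depend on the weight.

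\subsection{Notation}
We write $M'$ for the transpose, $M^*$ for the conjugate transpose, $\|M\|$ for the spectral norm, and $|y|$ for the Euclidean norm. The standard basis vectors are $e_1,e_2,\dots$, the imaginary unit is $\jj$, and $\mathbb{C}_-$ is the open left half-plane. For a rational matrix, $M^\sim(s)\coloneqq M(-\bar s)^*$, and its normal rank is its rank over $\mathbb{C}(s)$.

\section{Problem Formulation}

The players $i\in\mathcal{N}\coloneqq\{1,\dots,N\}$ control the real system
\begin{equation}
\dot x=Ax+\sum_{i\in\mathcal{N}}B_iu_i,\qquad x(0)=x_0\in\mathbb{R}^n,
\end{equation}
through feedbacks $u_i=-K_ix\in\mathbb{R}^{m_i}$. Player $i$ has the cost
\begin{equation}
J_i=\int_0^\infty\Big(x'Q_ix+\sum_{j\in\mathcal{N}}u_j'R_{ij}u_j\Big)dt\in[0,\infty].
\end{equation}
As in \cite{hzz}, \emph{cost parameters} are real symmetric matrices $Q_i\succeq0$, $R_{ii}\succ0$, and $R_{ij}\succeq0$ for $j\ne i$. A leader chooses them so as to make a target profile $\mathbf{K}^\dag=(K_1^\dag,\dots,K_N^\dag)$ an equilibrium.

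\begin{assumption}\label{Assum:Stable}
The matrix $F\coloneqq A-\sum_iB_iK_i^\dag$ is Hurwitz.
\end{assumption}

This assumption is in force throughout the paper.

\begin{definition}
The profile $\mathbf{K}^\dag$ is \emph{Nash} if no player $i$ can lower $J_i$, for any $x_0$, by changing its own gain to one that keeps the closed loop Hurwitz. It is \emph{unconstrained Nash} if no player can do so with any gain, stabilizing or not.
\end{definition}

The first notion is the one defined in \cite{hzz}. Neither notion requires the equilibrium to be unique. Put
$$
\tilde A_i\coloneqq F+B_iK_i^\dag,\qquad
\tilde Q_i\coloneqq Q_i+\sum_{j\ne i}{K_j^\dag}'R_{ij}K_j^\dag .
$$
We recall the following standard result; see \cite[Theorem~4]{engwerda} for its first part.

\begin{proposition}\label{Prop:Riccati}
For given cost parameters, $\mathbf{K}^\dag$ is Nash if and only if, for every $i$, some symmetric $P_i$ satisfies
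\begin{equation}\label{Eq:Feas}
\begin{aligned}
P_iF+F'P_i+\tilde Q_i+{K_i^\dag}'R_{ii}K_i^\dag&=0,\\
B_i'P_i&=R_{ii}K_i^\dag .
\end{aligned}
\end{equation}
It is unconstrained Nash if and only if, in addition, every pair $(\tilde Q_i,\tilde A_i)$ is detectable.
\end{proposition}

\begin{proof}
The first equation defines the cost matrix $P_i$. Let $Y=R_{ii}K_i^\dag-B_i'P_i$. At an equilibrium, the derivative of the cost matrix along $K_i^\dag+\varepsilon Y$ vanishes. Differentiating the first equation then gives $Y'Y=0$. Conversely, (\ref{Eq:Feas}) gives
$$
J_i=x_0'P_ix_0+\int_0^\infty|R_{ii}^{1/2}(u_i+K_i^\dag x)|^2dt
$$
for every deviation with $x(t)\to0$. Under detectability, this covers every deviation of finite cost.

If detectability fails, take $v\neq0$ with $\tilde A_iv=\lambda v$, $\tilde Q_iv=0$, and $\lambda\notin\mathbb{C}_-$. Then $K_i^\dag v\ne0$ because $F$ is Hurwitz. The zero gain costs nothing from the real and imaginary parts of $v$, while $K_i^\dag$ has positive cost from one of them.
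\end{proof}

\section{Main Results}

The cross weights enter (\ref{Eq:Feas}) only through $\tilde Q_i$. As observed in \cite[Proposition~3]{hzz}, we may therefore take $R_{ij}=0$ for $j\ne i$ and treat the players separately. When the player is fixed, we drop the index and write $B,K,m,\tilde A,Q,R,P$. Define
$$
\Omega(s)\coloneqq(sI-F)^{-1},\qquad T(s)\coloneqq I_m-K\Omega(s)B,
$$
and $\mathcal{R}\coloneqq[B,FB,\dots,F^{n-1}B]$. The sensitivity function $T$ is the inverse of the return difference $I+K(sI-\tilde A)^{-1}B$.

For a polynomial row $p(s)=\sum_lp_ls^l$ with $p_l\in\mathbb{C}^{1\times m}$, let $c(p)\coloneqq\sum_lp_lKF^l$. Since $pK\Omega-c(p)\Omega$ is polynomial,
\begin{equation}\label{Eq:c}
\begin{aligned}
pK\Omega\text{ is polynomial}&\iff c(p)=0,\\
pT\text{ is polynomial}&\iff c(p)\mathcal{R}=0.
\end{aligned}
\end{equation}
For a Hermitian $m\times m$ matrix $W$, define
$$
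\Psi_W\coloneqq W-TWT^\sim,\qquad
\mathcal{L}_W\coloneqq\{c(p):p\Psi_W\equiv0\}.
$$
Finally, consider the closed convex cone of Hermitian matrices
$$
\mathcal{W}\coloneqq\{W\succeq0:\Psi_W(\jj\omega)\succeq0\text{ for all }\omega\in\mathbb{R}\}.
$$
With $H\coloneqq KB$, we have $T(s)=I-H/s+O(s^{-2})$. Hence $\Psi_W(\jj\omega)=-\jj(HW-WH')/\omega+O(\omega^{-2})$. Letting $\omega\to\pm\infty$ gives the symmetry condition of \cite{jameson}:
\begin{equation}\label{Eq:Sym}
HW=WH'\qquad\text{for all }W\in\mathcal{W}.
\end{equation}

\subsection{The case of a prescribed $R_{ii}$}

We first need an exact test for a given control weight. Part~1 below is a form of the bounded-real lemma without controllability \cite{hughes}, and for controllable systems part~2 goes back to \cite{fujii,sugimoto}. We prove both in the form we use.

\begin{proposition}\label{Prop:Fixed}
Fix a real $R\succ0$ and let $W=R^{-1}$.
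\begin{enumerate}
\item Equations (\ref{Eq:Feas}) are solvable for some $Q\succeq0$ if and only if $W\in\mathcal{W}$ and no nonzero $c\in\mathcal{L}_W$ satisfies $c\mathcal{R}=0$.
\item They are solvable for some $Q\succeq0$ with $(Q,\tilde A)$ detectable if and only if $W\in\mathcal{W}$ and $\mathcal{L}_W=\{0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing $(B,K)$ by $(BR^{-1/2},R^{1/2}K)$ reduces both claims to $R=W=I$. Write $\Psi=\Psi_I$ and $X=\Omega B$. If $P$ solves the first equation of (\ref{Eq:Feas}), then
$$
\Omega^\sim(Q+K'K)\Omega=\Omega^\sim P+P\Omega.
$$
Multiplying on the left by $B'$ and using $X^\sim K'=I-T^\sim$ gives
\begin{equation}\label{Eq:Key}
(K-B'P)\Omega=T^\sim K\Omega-X^\sim Q\Omega+X^\sim P.
\end{equation}

\emph{Necessity.} Suppose that $K=B'P$. Multiplying (\ref{Eq:Key}) on the right by $B$ gives the Kalman equation
$$
I-T^\sim T=X^\sim QX.
$$
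Thus $\|T(\jj\omega)\|\le1$ and $I\in\mathcal{W}$.

Let $p$ be a polynomial row with $p\Psi\equiv0$, and put $q=pT$ and $x=Xq^\sim$. Then $qT^\sim=p$, so $x^\sim Qx=(q-pT)q^\sim=0$. Evaluating on the imaginary axis shows that $Qx\equiv0$. Multiplying (\ref{Eq:Key}) on the left by $q$ now gives
$$
pK\Omega=-x^\sim P.
$$
All poles of the left side lie in $\mathbb{C}_-$. By (\ref{Eq:c}), we therefore have $c(p)=0$ whenever all poles of $x$ lie in $\mathbb{C}_-$.

This is the case if $c(p)\mathcal{R}=0$, since $q$ is then polynomial. It is also the case if $(Q,\tilde A)$ is detectable. Indeed, $(sI-\tilde A)x=BTq^\sim=Bp^\sim$ is polynomial. So the leading Laurent coefficient of $x$ at a pole $\lambda$ is an eigenvector of $\tilde A$ with eigenvalue $\lambda$, and it lies in $\ker Q$.

\emph{Sufficiency in part 1.} Call a rational matrix \emph{regular} if it has no pole in $\mathbb{C}_-$. Denominators of regular rows can be cleared by a scalar polynomial with no zero in $\mathbb{C}_-$. Hence the hypothesis and (\ref{Eq:c}) imply, for rational rows $p$,
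\begin{equation}\label{Eq:Reg}
p\Psi\equiv0,\ \ p\text{ and }pT\text{ regular}\ \Longrightarrow\ pK\Omega\text{ regular}.
\end{equation}

The matrix $I-T^\sim T$ is positive semidefinite on the imaginary axis. By spectral factorization \cite[Theorem~2]{youla},
$$
I-T^\sim T=\Lambda^\sim\Lambda,
$$
where $\Lambda$ is real rational, and both $\Lambda$ and a right inverse of it are analytic in the open right half-plane. We allow $\Lambda$ to have no rows. The identity shows that $\Lambda$ has no imaginary pole and vanishes at infinity.

The real regular functions form a principal ideal domain, over which $\Lambda^\sim$ is left invertible. So there is a matrix $U=\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]$, real and regular together with its inverse, such that
$$
U_1\Lambda^\sim=I,\qquad U_2\Lambda^\sim=0.
$$
For every rational row $q$,
\begin{equation}\label{Eq:pq}
q\Lambda^\sim\equiv0,\ \ p=qT^\sim\ \Longrightarrow\ pT=q,\ \ p\Psi\equiv0.
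\end{equation}
By (\ref{Eq:Reg}) and (\ref{Eq:pq}), $U_2T^\sim K\Omega$ is regular.

Next write $U_1T^\sim=\Pi/d$, with $\Pi$ a real polynomial matrix and $d$ a real polynomial without zeros in $\mathbb{C}_-$. Let $C=c(\Pi)d(F)^{-1}$, where $c$ is applied row by row. Then $(\Pi K-dC)\Omega$ is polynomial, so $(U_1T^\sim K-C)\Omega$ is regular. Consequently
$$
Y\coloneqq T^\sim K\Omega-\Lambda^\sim C\Omega
$$
is regular, because $U_1Y$ and $U_2Y$ are. Moreover,
$$
YB=T^\sim-I+\Lambda^\sim(\Lambda-CX).
$$
Multiplying by $U_1$ shows that $\Lambda-CX$ is regular. It has no pole outside $\mathbb{C}_-$ and vanishes at infinity, so $\Lambda=CX$.

Take $Q=C'C$ and let $P$ solve the first equation of (\ref{Eq:Feas}). By (\ref{Eq:Key}), $(K-B'P)\Omega=Y+X^\sim P$ is regular. It vanishes for the same reason, so $K=B'P$.

\emph{Sufficiency in part 2.} If $\mathcal{L}_I=\{0\}$, then (\ref{Eq:Reg}) holds without the assumption that $pT$ is regular. Keep the same $Q$, and suppose that $\tilde Az=\lambda z$ and $Cz=0$, with $z\ne0$ and $\lambda\notin\mathbb{C}_-$. For $v=Kz$ we have $z=X(\lambda)v$. Thus $v\ne0$, $T(\lambda)v=0$, and $\Lambda(\lambda)v=0$.

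Since $T^*T+\Lambda^*\Lambda=I$ on the imaginary axis, $\lambda$ is not imaginary. Hence $\zeta=-\bar\lambda\in\mathbb{C}_-$. From $v^*\Lambda^\sim(\zeta)=0$ we get $v^*=hU_2(\zeta)$ for a constant row $h$. The row $q=hU_2/(s-\zeta)$ has a pole at $\zeta$, whereas $p=qT^\sim$ is regular because $v^*T^\sim(\zeta)=0$. By (\ref{Eq:pq}) and the stronger form of (\ref{Eq:Reg}), $q=p-pK\Omega B$ is regular. This is a contradiction.
\end{proof}

\begin{remark}
Even for $R=I$, Proposition~\ref{Prop:Fixed} corrects the statement of \cite[Theorem~2]{hzz} in two respects.

First, the rank condition there tests detectability, so it belongs to the unconstrained notion. For $N=1$, $A=B=1$, and $K=2$, it fails at $s=1$. Yet $K$ is Nash, with $Q=0$, $R=1$, and $P=2$.

Second, that test does not see uncontrollable modes. For $N=1$, $A=-I_2$, $B=e_1$, and $K=e_2'$, both of its conditions hold. But $T\equiv1$, so $K=c(1)\in\mathcal{L}_W$ for every $W$, while $K\mathcal{R}=0$. Hence $K$ is not Nash for any weights. In a game, such modes can occur for an individual player even when the players are jointly able to control the system.
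\end{remark}

\subsection{The general case}

We now let the leader choose $R_{ii}$ as well. Take $k$ copies of a player's input channel and allow two operations. One mixes the copies without amplification. The other passes the first copy through the sensitivity function at some frequency.

\begin{definition}\label{Def:G}
Let $\mathcal{G}_i(k)$ be the closure of the set of finite products of the matrices
\begin{equation}\label{Eq:Gen}
V\otimes I_{m_i}\quad\text{and}\quad
\begin{bmatrix}T_i(\jj\omega)&0\\0&I_{(k-1)m_i}\end{bmatrix},
\end{equation}
where $V\in\mathbb{C}^{k\times k}$, $\|V\|\le1$, and $\omega\in\mathbb{R}$. Let $\mu_i$ be the largest geometric multiplicity of an eigenvalue of $K_i^\dag B_i$, and put $\mathcal{G}_i\coloneqq\mathcal{G}_i(\mu_i+1)$.

A polynomial row $p$ is \emph{recoverable} if for each $\omega\in\mathbb{R}$ there is $g\in\mathcal{G}_i$ with
$$
[\,p(\jj\omega)T_i(\jj\omega),0,\dots,0\,]\,g=[\,p(\jj\omega),0,\dots,0\,].
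$$
Let $L_i$ be a matrix whose rows span the same space as the vectors $c_i(p)$ with $p$ recoverable.
\end{definition}

These objects depend only on the dynamics and on $\mathbf{K}^\dag$.

\begin{theorem}\label{Theo:Main}
Under Assumption~\ref{Assum:Stable}, $\mathbf{K}^\dag$ is Nash for some cost parameters if and only if the following hold for every $i\in\mathcal{N}$:
\begin{enumerate}
\item[(a)] (circle criterion) $\mathcal{G}_i$ is bounded;
\item[(b)] (rank condition) $\rank L_i\mathcal{R}_i=\rank L_i$.
\end{enumerate}
It is unconstrained Nash for some cost parameters if and only if (a) holds and $L_i=0$ for every $i\in\mathcal{N}$.
\end{theorem}

\begin{proof}
Fix a player. For $W\in\mathcal{W}$, the generators (\ref{Eq:Gen}), and hence all $g\in\mathcal{G}$, satisfy
\begin{equation}\label{Eq:Contract}
g(I\otimes W)g^*\preceq I\otimes W.
\end{equation}
So (a) holds if $\mathcal{W}$ contains a positive definite matrix.

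Conversely, assume (a), and let $W_0$ have the largest rank in $\mathcal{W}$. Suppose that $yW_0=0$. For each $W\in\mathcal{W}$, the matrices $W_0+W$ and $W_0$ have the same kernel, so $yW=0$. Lemma~\ref{Lemma:Reach} in the Appendix, applied to $\xi=0$ and $\eta=[y,0,\dots,0]$, gives $y=0$. Therefore
\begin{equation}\label{Eq:a}
\text{(a)}\iff\mathcal{W}\text{ contains a positive definite matrix}.
\end{equation}
By Proposition~\ref{Prop:Fixed}, (a) is necessary for both notions of equilibrium. We assume it from now on.

Call $W\in\mathcal{W}$ \emph{maximal} if it is real and positive definite, and the normal rank of $\Psi_W$ is the largest attained on $\mathcal{W}$. For $W_1,W_2\in\mathcal{W}$, semidefiniteness on the imaginary axis gives, for all rational rows $p$,
\begin{equation}\label{Eq:Ker}
p\Psi_{W_1+W_2}\equiv0\iff p\Psi_{W_1}\equiv p\Psi_{W_2}\equiv0.
\end{equation}
The cone $\mathcal{W}$ is closed under complex conjugation because $T$ has real coefficients. So a maximal element exists: add a positive definite element to one with the largest normal rank, and take the real part.

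Let $W$ be maximal. By (\ref{Eq:Ker}) and a dimension count, $p\Psi_W\equiv0$ implies $p\Psi_{W_1}\equiv0$ for every $W_1\in\mathcal{W}$. On the other hand, Lemma~\ref{Lemma:Reach} shows that a polynomial row $p$ is recoverable exactly when
$$
p(\jj\omega)\Psi_{W_1}(\jj\omega)p(\jj\omega)^*\le0
\quad\text{for all }\omega\text{ and all }W_1\in\mathcal{W}.
$$
This means that $p\Psi_{W_1}\equiv0$ for all $W_1\in\mathcal{W}$. Hence
\begin{equation}\label{Eq:L}
\text{row space of }L=\mathcal{L}_W\subseteq\mathcal{L}_{W_1}
\quad\text{for all }W_1\in\mathcal{W}.
\end{equation}

Condition (b) says that no nonzero $c$ in the row space of $L$ has $c\mathcal{R}=0$. If some weight passes the test in part~1 of Proposition~\ref{Prop:Fixed}, the inclusion in (\ref{Eq:L}) gives (b). If (b) holds, the equality in (\ref{Eq:L}) shows that $R=W^{-1}$ passes. The same argument applies to part~2 and the condition $L=0$. Proposition~\ref{Prop:Riccati} completes the proof.
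\end{proof}

For $m_i=1$, (\ref{Eq:a}) shows that (a) is Kalman's inequality $|T_i(\jj\omega)|\le1$. Condition (b) is automatic when $(\tilde A_i,B_i)$ is controllable. The proof also supplies the costs. When the conditions hold, \emph{every} maximal $W$ gives a Nash-inducing weight $R_{ii}=W^{-1}$, and Proposition~\ref{Prop:Fixed} constructs $Q_i$.

The next two results and the Appendix use the following notation. Given a partition of the $m$ input coordinates into blocks, let $E_a$ be the coordinate projection onto block $a$. For a matrix $Y$ and a row $\xi=[y_1,\dots,y_k]$ with $y_h\in\mathbb{C}^{1\times m}$, put
\begin{equation}\label{Eq:Z}
\pi(Y)\coloneqq\sum_aE_aYE_a,\qquad
Z(\xi)\coloneqq\sum_{h=1}^k\pi(y_h^*y_h).
\end{equation}
For block diagonal $W$, we have $\xi(I\otimes W)\xi^*=\tr WZ(\xi)$. If all blocks have size at most $k$, every block diagonal matrix $Z\succeq0$ equals $Z(\xi)$ for some $\xi$.

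The bound in (a) measures how unevenly the leader has to price a player's inputs.

\begin{corollary}
Suppose that $\mathbf{K}^\dag$ is Nash for some cost parameters and that $K_i^\dag B_i$ is symmetric. Let $\gamma=\max_{g\in\mathcal{G}_i}\|g\|$. Then the infimum of $\|R_{ii}\|\|R_{ii}^{-1}\|$ over all Nash-inducing cost parameters is $\gamma^2$.
\end{corollary}

\begin{proof}
The lower bound follows from (\ref{Eq:Contract}). For the upper bound, diagonalize $H$ orthogonally and take its eigenspaces as blocks. By (\ref{Eq:Sym}), all elements of $\mathcal{W}$ are block diagonal.

Suppose that none satisfies $I\preceq W\preceq\gamma^2I$. Separation gives a block diagonal Hermitian $\Delta$, with positive and negative parts $\Delta_\pm\succeq0$, such that $\tr W\Delta\le0$ on $\mathcal{W}$ and $\tr\Delta_+>\gamma^2\tr\Delta_-$. Choose rows with $Z(\xi)=\Delta_-$ and $Z(\eta)=\Delta_+$. Lemma~\ref{Lemma:Reach} gives $|\eta|\le\gamma|\xi|$, a contradiction.

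So such a $W$ exists. Its real part plus any positive multiple of a maximal element is maximal. Letting the multiple tend to zero proves the claim.
\end{proof}

The number of copies in Theorem~\ref{Theo:Main} cannot be reduced.

\begin{theorem}\label{Theo:Sharp}
For every $\mu\ge1$ there are a controllable one-player system $(A,B)$ and a stabilizing gain $K$ with the following properties. The matrix $KB$ is symmetric positive definite, each of its eigenvalues has multiplicity $\mu$, and $\mathcal{G}(\mu)$ is bounded. However, $K$ is not Nash for any cost parameters.
\end{theorem}

\begin{proof}
Take the blocks, the rows $u_l,w_l$, and the matrices $M_l$, $1\le l\le4\mu$, from Lemma~\ref{Lemma:Family}. Let
$$
\varphi_0(s)=\prod_{l=1}^{4\mu}(s^2+l^2),\qquad
\varphi_l(s)=\frac{\varphi_0(s)}{s^2+l^2}.
$$
These polynomials have no common zero. So there is a real monic Hurwitz polynomial $\chi$ of degree $8\mu$ with $|\chi|^2=\sum_{l\ge0}|\varphi_l|^2$ on the imaginary axis.

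Put $f_l=(\varphi_l/\chi)^2$. Then $\sum_{l\ge0}|f_l(\jj\omega)|=1$. For $l\ge1$ we have $|f_l(\jj l)|=1$ and $f_l=O(s^{-4})$. Also $f_0=1-\beta/s+O(s^{-2})$ with $\beta>0$. Choose distinct $\lambda_a>0$ and set
$$
T(s)=f_0(s)\sum_a\frac{s-\lambda_a}{s+\lambda_a}E_a+\sum_{l=1}^{4\mu}f_l(s)M_l.
$$
Let $K(sI-F)^{-1}B$ be a real minimal realization of $I-T$, and let $A=F+BK$. Then $F$ is Hurwitz, $(A,B)$ is controllable, and $KB=\sum_a(\beta+2\lambda_a)E_a$.

Each $\diag(T(\jj\omega),I)$ is a convex combination, with coefficients $|f_l(\jj\omega)|$, of elements of the bounded semigroup of Lemma~\ref{Lemma:Family}. The convex hull of a bounded semigroup is again a bounded semigroup. Hence $\mathcal{G}(\mu)$ is bounded.

Now let $W\in\mathcal{W}$. It is block diagonal by (\ref{Eq:Sym}). At $\omega=l$ we get $M_lWM_l'\preceq W$, and so
$$
(1+\varepsilon)u_lWu_l'\le w_lWw_l'.
$$
Summing over $l$ and using (\ref{Eq:Balance}) gives $(1+\varepsilon)\tr W\le\tr W$. Thus $\mathcal{W}=\{0\}$, and Proposition~\ref{Prop:Fixed} excludes every $R$.
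\end{proof}

\subsection{Checking the conditions}

Condition (a) fails unless $KB$ is diagonalizable with real eigenvalues, by (\ref{Eq:Sym}) and (\ref{Eq:a}). So the following closed form settles (a) for every two-input player for which $KB$ is not a multiple of the identity.

\begin{corollary}\label{Coro:Two}
Let $m=2$, and let $KB$ have distinct real eigenvalues. Write $T(\jj\omega)=[t_{ab}]$ in real input coordinates that diagonalize $KB$, and define
$$
\begin{aligned}
\tau&=1+|\det T|^2-|t_{11}|^2-|t_{22}|^2,\\
h&=\tfrac12\Big(\tau+\sqrt{\tau^2-4|t_{12}t_{21}|^2}\Big).
\end{aligned}
$$
Then (a) holds if and only if $|\det T|\le1$ and $\tau\ge2|t_{12}t_{21}|$ for all $\omega$, and the numbers
$$
\alpha=\sup_\omega\frac{|t_{12}|^2}{h},\qquad
\beta=\sup_\omega\frac{|t_{21}|^2}{h}
$$
are finite with $\alpha\beta\le1$. Here $0/0=0$, and $x/0=\infty$ for $x>0$.
\end{corollary}

\begin{proof}
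By (\ref{Eq:Sym}) and (\ref{Eq:a}), (a) holds if and only if $W^{-1/2}TW^{1/2}$ is a contraction at all frequencies for some $W=\diag(1,r)$ with $r>0$. A $2\times2$ matrix with singular values $\sigma_1,\sigma_2$ is a contraction exactly when $\sigma_1\sigma_2\le1$ and $(1-\sigma_1^2)(1-\sigma_2^2)\ge0$. Here these inequalities read
$$
|\det T|\le1,\qquad r|t_{12}|^2+|t_{21}|^2/r\le\tau.
$$
The second holds if and only if $\tau\ge2|t_{12}t_{21}|$ and both terms on its left side are at most $h$. Over all frequencies, the last requirement is $r\alpha\le1$ and $\beta\le r$.
\end{proof}

\begin{remark}
For $\varepsilon\ge0$, consider the two-player game with
$$
A=\begin{bmatrix}1-\varepsilon&0\\-\frac12&1\end{bmatrix},\quad
B_1=I_2,\quad B_2=e_2,
$$
and the profile $K_1^\dag=\diag(2,1)$, $K_2^\dag=e_2'$. Player~2 cannot control the first state. Since $T_2=s/(s+1)$, it satisfies (a), and $L_2=0$ by (\ref{Eq:L}). Player~1 controls the whole state, and
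$$
T_1(s)=\begin{bmatrix}
\frac{s-1+\varepsilon}{s+1+\varepsilon}&0\\[3pt]
\frac{1}{2(s+1)(s+1+\varepsilon)}&\frac{s}{s+1}
\end{bmatrix}.
$$
Corollary~\ref{Coro:Two} gives $\alpha=0$ and $\beta=1/(16\varepsilon)$. So the profile is Nash for some cost parameters exactly when $\varepsilon>0$, whereas the choice $R_{11}=I$ requires $\varepsilon\ge1/16$. At $\varepsilon=0$, all absolute row sums of $T_1(\jj\omega)$ are at most one. Thus $\mathcal{G}_1(1)$ is bounded, and the second copy is needed to reject the profile.
\end{remark}

The feasibility problem (\ref{Eq:Feas}) has order $n^2$ unknowns even when $m_i$ is small. The general bounds of \cite{porkolab} for exact semidefinite feasibility are then exponential. The proof of Theorem~\ref{Theo:Main} gives a better one.

\begin{proposition}
Fix $\bar m$. For rational data with all $m_i\le\bar m$, one can decide whether $\mathbf{K}^\dag$ is Nash, or unconstrained Nash, for some cost parameters in time polynomial in $N$, $n$, and the bit length of the data.
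\end{proposition}

\begin{proof}
We use the following fact \cite{bpr}. Consider a set defined by a first-order formula over the reals in a fixed number of variables. One can test it for emptiness, and compute an algebraic point of it, in time polynomial in the size of the formula and the degrees of its polynomials.

Fix a player and let $\chi(s)=\det(sI-F)$. The polynomial matrix $\chi\chi^\sim\Psi_W$ has degree at most $2n$, is linear in $W$, and is computable in polynomial time. For $0\le\rho\le m$, consider the real $W\succ0$ for which this matrix is positive semidefinite at every $s=\jj\omega$ and has rank at least $\rho$ at some $s=\jj\omega$. Using minors, this set is defined by a formula of polynomial size in at most $m(m+1)/2+2$ variables.

If the set is empty for $\rho=0$, then (a) fails. Otherwise, a point of the nonempty set with the largest $\rho$ is a maximal $W$. Its entries lie in a number field of polynomial degree and have polynomial encoding length.

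The module of polynomial rows with $p\Psi_W\equiv0$ has a basis of degree at most $2nm$, namely a minimal basis \cite{forney}. Also, $c(sp)=c(p)F$. Hence $\mathcal{L}_W$ is spanned by the vectors $c(p)F^l$ with $l<n$, $\deg p\le2nm$, and $p\Psi_W\equiv0$. By (\ref{Eq:L}), computing $L$ and testing (b) or $L=0$ is linear algebra of polynomial size over that number field.
\end{proof}

\section{Conclusions}

We have characterized the stabilizing profiles that are Nash for some choice of all the weights, in terms of the dynamics and the profile alone. The condition consists of a circle criterion on $\mu_i+1$ copies of each player's input channel and a rank condition, and this number of copies is optimal. Our polynomial-time test requires a bounded number of inputs per player. We have not addressed when the leader can also make the target profile the only equilibrium.

\appendix[Lemmas]

\begin{lemma}\label{Lemma:Reach}
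Fix a player, let $k=\mu+1$, and suppose that $\mathcal{G}=\mathcal{G}(k)$ is bounded. For rows $\xi,\eta\in\mathbb{C}^{1\times km}$, we have $\eta\in\xi\mathcal{G}$ if and only if
\begin{equation}\label{Eq:Order}
\eta(I\otimes W)\eta^*\le\xi(I\otimes W)\xi^*\quad\text{for all }W\in\mathcal{W}.
\end{equation}
\end{lemma}

\begin{proof}
Necessity follows from (\ref{Eq:Contract}). We prove sufficiency in four steps.

\emph{Step 1: High frequencies separate the eigenspaces of $H$.} For real $t\ne0$, we have $T(\jj\nu/t)^\nu\to e^{\jj tH}$ as the integer $\nu\to\infty$. So $\diag(e^{\jj tH},I)\in\mathcal{G}$ for all real $t$. Boundedness forces $H$ to be diagonalizable with real eigenvalues.

A real change of input coordinates conjugates $\mathcal{G}$, transforms $\mathcal{W}$ by congruence, and preserves the claim. We may thus assume that $H=\sum_{a=1}^r\lambda_aE_a$, with distinct $\lambda_a$ and coordinate blocks of size at most $\mu$. We use (\ref{Eq:Z}) for these blocks.

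The tuples $(V_a)\in U(k)^r$ with $\sum_aV_a\otimes E_a\in\mathcal{G}$ form a closed subsemigroup of a compact group, and hence a closed subgroup. Its Lie algebra $\mathfrak{g}$ contains $(Y,\dots,Y)$ for every skew-Hermitian $Y$. It also contains $(\lambda_aJ)_a$, where $J=\jj e_1e_1'$.

Let $\mathfrak{p}$ be the space of skew-Hermitian matrices supported on the off-diagonal entries of the first row and column. The map $Y\mapsto[J,Y]$ is a bijection of $\mathfrak{p}$. Repeated brackets therefore give $(\lambda_a^lY)_a\in\mathfrak{g}$ for all $l\ge0$ and $Y\in\mathfrak{p}$. By polynomial interpolation, $\mathfrak{g}$ contains $\mathfrak{p}$ in each factor separately. Since $\mathfrak{p}$ generates $\mathfrak{su}(k)$,
\begin{equation}\label{Eq:SU}
\sum_aV_a\otimes E_a\in\mathcal{G}\quad\text{for all }V_1,\dots,V_r\in SU(k).
\end{equation}

\emph{Step 2: If $Z(\xi_1)=Z(\xi_2)$, then $\xi_2\in\xi_1\mathcal{G}$.} Stack the $k$ components of $\xi_h$ as the rows of a matrix $\Xi_h$. For each $a$, the matrices $\Xi_1E_a$ and $\Xi_2E_a$ have the same Gram matrix. Hence $\Xi_2E_a=U_a\Xi_1E_a$ with $U_a$ unitary. Their rank is at most $\mu<k$, so we can arrange that $\det U_a=1$. Now apply (\ref{Eq:SU}) with $V_a=U_a'$.

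\emph{Step 3: Small moves.} Let $M$ be $0$ or a value $T(\jj\omega)$, so that $\diag(M,I)\in\mathcal{G}$. Suppose that $\pi(y^*y)\preceq Z(\xi_1)$. The difference $Z(\xi_1)-\pi(y^*y)$ can be represented by $\mu$ components. By Step~2, we can therefore move $\xi_1$, without changing $Z$, to a row whose first component is $y$. Applying $\diag(M,I)$ then adds to $Z$ the increment
\begin{equation}\label{Eq:Incr}
\pi(M^*y^*yM-y^*y).
\end{equation}

Let $\mathcal{D}$ be the convex cone of finite sums of such increments, over all $y$ and $M$. Suppose that $\Delta\in\mathcal{D}$ and that $Z(\xi_1)$ and $Z(\xi_1)+\Delta$ are positive definite. Divide each row $y$ in a representation of $\Delta$ by $\sqrt\nu$, and run through the corresponding moves $\nu$ times. All intermediate matrices lie within $O(1/\nu)$ of the segment from $Z(\xi_1)$ to $Z(\xi_1)+\Delta$. So every move is allowed when $\nu$ is large. Hence $Z(\xi_1g)=Z(\xi_1)+\Delta$ for some $g\in\mathcal{G}$.

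\emph{Step 4: Separation.} By (\ref{Eq:Incr}), a block diagonal Hermitian $W$ satisfies $\tr W\Delta\le0$ on $\mathcal{D}$ exactly when $W\in\mathcal{W}$. By (\ref{Eq:Order}) and the bipolar theorem, $Z(\eta)-Z(\xi)$ lies in the closure of $\mathcal{D}$.

For $\varepsilon>0$, choose $\Delta_\varepsilon\in\mathcal{D}$ within $\varepsilon/2$ of this difference, and choose $\xi_\varepsilon$ with $Z(\xi_\varepsilon)=Z(\xi)+\varepsilon I$. Step~3 gives $g_\varepsilon\in\mathcal{G}$ with $Z(\xi_\varepsilon g_\varepsilon)=Z(\xi_\varepsilon)+\Delta_\varepsilon$. Since $\mathcal{G}$ is compact, $(\xi_\varepsilon,g_\varepsilon)$ has a limit point $(\xi_0,g_0)$ as $\varepsilon\to0$. It satisfies $Z(\xi_0)=Z(\xi)$ and $Z(\xi_0g_0)=Z(\eta)$. Two applications of Step~2 give $\eta\in\xi\mathcal{G}$.
\end{proof}

\begin{lemma}\label{Lemma:Family}
For every $\mu\ge1$ there are an integer $m$, a partition of the $m$ coordinates into blocks of size $\mu$, nonzero real rows $u_l,w_l$ for $1\le l\le4\mu$, and $\varepsilon>0$ with the following properties. First,
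\begin{equation}\label{Eq:Balance}
\sum_l\pi(u_l'u_l)=\sum_l\pi(w_l'w_l)=I.
\end{equation}
Second, with $M_l=\sqrt{1+\varepsilon}\,w_l'u_l/|w_l|^2$, the $\mu m\times\mu m$ matrices
$$
V\otimes I_m,\qquad
\diag\Big(\sum_ae^{\jj\theta_a}E_a,\,I\Big),\qquad
\diag(M_l,I),
$$
where $\|V\|\le1$ and $\theta_a\in\mathbb{R}$, generate a bounded semigroup.
\end{lemma}

\begin{proof}
Take one block for each list $(i_1,j_1,\dots,i_\mu,j_\mu)$ of distinct elements of $\{1,\dots,4\mu\}$. In this block, the $r$-th entry of $u_l$ is $1$ if $i_r=l$, and the $r$-th entry of $w_l$ is $1$ if $j_r=l$. All other entries are $0$. Each row has at most one nonzero entry per block, so (\ref{Eq:Balance}) holds. By symmetry, all the rows have the same squared norm $\nu$.

For $t\in\mathbb{R}^{4\mu}$, put
$$
\Delta(t)=\sum_lt_l\,\pi(u_l'u_l-w_l'w_l).
$$
In the block above, $\Delta(t)$ is diagonal with entries $t_{i_r}-t_{j_r}$. We construct a function of $Z(\xi)$ that is comparable to $|\xi|^2$ and that no generator increases.

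\emph{Step 1: A potential.} Let $\delta(Y)=\max\{0,-\lambda_{\min}(Y)\}$. For $i\ne j$ and block diagonal Hermitian $Z$, define
$$
d_{ij}(Z)=\sup_t\big[t_i-t_j-3\mu^2\delta(Z+\Delta(t))\big].
$$
Since $t_j-t_i$ is a diagonal entry of $\Delta(t)$, we have $d_{ij}(Z)\le\|Z\|$. The function $d_{ij}$ is Lipschitz and nondecreasing in the semidefinite order. It is nonnegative for $Z\succeq0$. A change of variable gives
\begin{equation}\label{Eq:Shift}
d_{ij}(Z+\Delta(t))=d_{ij}(Z)-t_i+t_j.
\end{equation}
Let $\phi_i(Z)$ be the sum of the $2\mu$ smallest of the numbers $d_{ij}(Z)$, $j\ne i$, and let $\phi=\sum_i\phi_i$. Then $\phi$ is nondecreasing and $\phi(0)=0$. Let $\ell>0$ be a Lipschitz constant for $\phi$.

\emph{Step 2: Singular blocks make most $d_{ij}$ vanish.} Fix $l$. Suppose that $Z\succeq0$ is singular in every block whose list omits $l$. We claim that there are no $\mu$ disjoint pairs $(i_r,j_r)$, all omitting $l$, with $d_{i_rj_r}(Z)>0$.

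Suppose there are, and put $x_r(t)=t_{i_r}-t_{j_r}$. Each $\sigma\in\{\pm1\}^\mu$ determines a block, obtained by reversing the pairs with $\sigma_r=-1$. Let $v_\sigma$ be a unit null vector of that block of $Z$, and define
$$
\psi(t)=\max_\sigma\Big(-\sum_r|v_{\sigma,r}|^2\sigma_rx_r(t)\Big).
$$
The function $\psi$ is sublinear, and
\begin{equation}\label{Eq:psi}
\min_r|x_r(t)|\le\psi(t)\le\delta(Z+\Delta(t)).
\end{equation}
The first inequality follows by choosing $\sigma_r$ opposite in sign to $x_r(t)$. The second follows by testing on $v_\sigma$.

Since $d_{i_rj_r}(Z)>0$, there is $t^{(r)}$ with $x_r(t^{(r)})>3\mu^2\psi(t^{(r)})$. After rescaling, $x_r(t^{(r)})=1$ and $\psi(t^{(r)})<1/(3\mu^2)$. For $\theta\in[0,1]^\mu$, the vector $t=\sum_r\theta_rt^{(r)}$ then has $\psi(t)<1/(3\mu)$. By (\ref{Eq:psi}), the unit cube is covered by the $\mu$ sets
$$
\{\theta\in[0,1]^\mu:|x_r(t)|<1/(3\mu)\}.
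$$
Each has volume at most $2/(3\mu)$, because $\theta_r$ has coefficient one in $x_r(t)$. This contradiction proves the claim.

Take a maximal family of disjoint pairs that omit $l$ and have $d_{ij}(Z)>0$. Its indices form a set $S$ with $|S|\le2\mu-2$, and
\begin{equation}\label{Eq:Cover}
d_{ij}(Z)=0\quad\text{for distinct }i,j\notin S\cup\{l\}.
\end{equation}

\emph{Step 3: The potential drops.} Let $Z^0\succeq0$ be singular in every block, let $\tau\ge0$, and put
$$
Z^-=Z^0+\tau\pi(w_l'w_l),\qquad Z^+=Z^0+\tau\pi(u_l'u_l).
$$
Step~2 applies to $Z^-$, and $Z^+=Z^-+\Delta(\tau e_l)$. By (\ref{Eq:Shift}), passing from $Z^-$ to $Z^+$ lowers each $d_{lj}$ by $\tau$, raises each $d_{il}$ by $\tau$, and leaves the others unchanged.

So $\phi_l$ drops by $2\mu\tau$. For $i\in S$, $\phi_i$ rises by at most $\tau$. For $i\notin S\cup\{l\}$, (\ref{Eq:Cover}) gives at least $2\mu$ vanishing numbers $d_{ij}$ at both matrices, so $\phi_i$ remains zero. Therefore
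\begin{equation}\label{Eq:Drop}
\phi(Z^+)\le\phi(Z^-)-2\tau.
\end{equation}

\emph{Step 4: Boundedness.} Let $\xi=[y_1,\dots,y_\mu]$ and $\eta=\xi\diag(M_l,I)$. Write $y_1=\alpha w_l+z$ with $zw_l'=0$, and put $\tau=|\alpha|^2$. The matrix $Z^0=\sum_{h\ge2}\pi(y_h^*y_h)$ has rank at most $\mu-1$ in every block, so Step~3 applies. Moreover,
$$
\|Z(\xi)-Z^-\|\le2\sqrt{\tau\nu}\,|z|+|z|^2,\qquad
\|Z(\eta)-Z^+\|\le\varepsilon\tau.
$$
Let $\kappa=\ell^2\nu+\ell$. Using (\ref{Eq:Drop}) and $2\ell\sqrt{\tau\nu}\,|z|\le\tau+\ell^2\nu|z|^2$, we obtain
$$
\phi(Z(\eta))-\phi(Z(\xi))\le-\tau+\ell\varepsilon\tau+\kappa|z|^2.
$$
Also, $|\eta|^2-|\xi|^2=\varepsilon\tau\nu-|z|^2$. Choose $\varepsilon=1/(\ell+\kappa\nu)$. Then
$$
f(\xi)\coloneqq\phi(Z(\xi))+\kappa|\xi|^2
$$
satisfies $f(\eta)\le f(\xi)$.

The generators $V\otimes I_m$ do not increase $Z(\xi)$ in the semidefinite order, and the phase generators leave it unchanged. So no generator increases $f$. Since $\kappa|\xi|^2\le f(\xi)\le(\kappa+\ell)|\xi|^2$, the semigroup is bounded.
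\end{proof}

\end{document}
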